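# Sub-Logarithmic Query Time of Learned Indexing by Counting Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating a query in a sorted array is a basic database operation, and learned indexes speed it up by predicting the location from a model of the data. Zeighami and Shahabi (2023) explained this with three bounds on expected query time for i.i.d. keys: $O(\log\log n)$ with quasi-linear space, $O(1)$ with near-linear space, and $O(\log\log n)$ with constant space when the c.d.f. is available. We give short, self-contained proofs of all three at full strength. Each proof bounds the running time on every array by a function of one count of keys, and bounds that count by linearity of expectation. The first two results reduce to the classical count of the keys in one bucket. For the third, we count the keys whose distance from the query the c.d.f. predicts poorly. No proof conditions on what the search has observed, a step that even the simplest earlier analysis of interpolation search known to us requires.

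## 1. Introduction

A learned index (Kraska et al., 2018) predicts where a query lies in a sorted array and then corrects the prediction by searching. Such indexes often outperform binary search and B-trees, which take $O(\log n)$ operations on $n$ keys. Zeighami and Shahabi (2023) proved that, for random keys, the advantage is asymptotic.

Their headline result is $O(\log\log n)$ expected query time in the space of a B-tree. Its proof builds a tree of models and controls the maximum error of each model with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Because subarrays are chosen adaptively, it also needs the conditional distribution of the keys in a subarray. Their two other theorems use a maximum-load bound and a second recursive DKW argument.

These tools can all be avoided. Fix any query. We show the following.

1. The headline result follows from the expected number of keys in the query's bucket. This gives $O(1)$ expected time and needs no lower bound on the density.
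2. The same calculation, with a different number of buckets, gives the near-linear space result, including its dependence on all parameters.
3. The constant-space result follows from a search that makes $O((B+1)\log\log n)$ probes on every array. Here $B$ counts the poorly predicted positions, is defined without reference to the search, and has expectation $O(1)$.

The bucket calculation behind the first two items is classical, and our contribution there is to reduce the theorems to it. The argument for the third item is, to our knowledge, new.

## 2. Preliminaries and Related Work

### 2.1. Problem Definition

**Setup.** We use the model of Zeighami and Shahabi (2023). The keys $X_1,\dots,X_n$, with $n\ge2$, are i.i.d. with p.d.f. $f$ and c.d.f. $F$. Their domain is $[0,1]$ except in Sec. 3.4. The array $A$ lists them in order, $a_1\le\dots\le a_n$, and $A[i:j]$ denotes $a_i,\dots,a_j$.

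**Rank Problem.** Given $q$, an index must return $r(q)=|\{i:a_i\le q\}|$ exactly, on every array.

**Cost.** Arithmetic, rounding, comparisons and array accesses cost one operation each. A *probe* is an access to $A$. Expected query time is taken over $A$, for an arbitrary fixed $q$. Space overhead is the number of bits the index stores, excluding $A$ and the constant number of working variables used by a query.

We write $\log$ for $\log_2$. So that the bounds make sense for all parameters, we read $O(\log\log n)$ as $O(1+\log\log n)$, and $O(\log\frac1\epsilon)$ as $O(\log(2+\frac1\epsilon))$.

### 2.2. Related Work

**Learned Indexes.** Theorems 3.1–3.3 below are due to Zeighami and Shahabi (2023), and we keep their numbering. The closest later work is Croquevielle et al. (2025). They showed, without assuming independent keys, that one level of equal-width buckets gives $O(1)$ expected time in $O(n)$ words. We share with them the single level and the use of Jensen's inequality.

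Their bound is averaged over a random query, so as stated it does not cover every fixed query. Its proof compares a data-dependent partition with a fixed one, conditions on the data, and applies Cauchy–Schwarz to sums and to integrals. This lets them handle unknown support and square-integrable densities. For the theorems considered here, a fixed partition and a fixed query remove all of these steps.

**Non-Learned Methods.** Equal-width buckets and their expected occupancy long predate learned indexes. See the guide tables of Chen and Asau (1974) and the monograph of Devroye (1986). Demaine et al. (2004) also combine such buckets with binary search.

Searching with a known c.d.f. is interpolation search. Its $O(\log\log n)$ expected cost was established by Yao and Yao (1976), Perl et al. (1978) and Gonnet et al. (1980). The simplest analysis we know is that of Perl and Reingold (1977). On a subarray of $k$ keys, their variant interpolates, moves in jumps of $\sqrt k$ until it brackets the query, and recurses. Chebyshev's inequality bounds the number of jumps. To apply it at each level, one needs the remaining keys to be i.i.d. again given all earlier, adaptively chosen probes.

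Our search is a single loop whose analysis needs no such fact. Its step rule, which reuses one slope throughout, appears in the experimental work of Van Sandt et al. (2019). The table compares the proofs.

| Result | Zeighami and Shahabi | Simplest other proof we know | This paper |
|---|---|---|---|
| Theorem 3.1 | Maximum load over all buckets | Error averaged over buckets and queries (Croquevielle et al.) | Mean load of one bucket |
| Theorem 3.2 | Conditional laws, DKW, recursion with fallback | Conditional laws, Chebyshev, recursion with inner jump search (Perl and Reingold) | Mean number of bad positions |
| Theorem 3.3 | Tree of models, conditional laws, DKW | As for Theorem 3.1 | Mean load of one bucket |

## 3. Time and Space Bounds for Learned Indexing

### 3.1. Constant Time with Near-Linear Space

**Theorem 3.1.** *Let $f\le\rho<\infty$ and $\epsilon>0$. Some learned index has space overhead $O(\rho^{1+\epsilon}n^{1+\epsilon})$ and answers every query in expected time $O(\log\frac1\epsilon)$.*

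We prove this with the smaller overhead $O(\rho n^{1+\epsilon})$ and with absolute implied constants. The model is piecewise constant, as in the original proof. That proof makes all pieces accurate simultaneously, but a query pays only for the piece it falls in.

### 3.2. Log-Logarithmic Time with Constant Space

**Theorem 3.2.** *Let $F$ be exactly computable in $O(1)$ operations and $O(1)$ space. Some learned index has space overhead $O(1)$ and answers every query in expected time $O(\log\log n)$.*

After probing $a_i$, the model predicts that $q$ is $n|F(q)-F(a_i)|$ positions away, and the search moves that far. From most positions at distance $m$, it lands at distance below $m^{3/4}$. An exceptional position may undo the progress made so far. It can do so only once, however, because no position is probed twice.

### 3.3. Log-Logarithmic Time with Quasi-Linear Space

**Theorem 3.3.** *Let $0<\rho_1\le f\le\rho_2<\infty$ on $[0,1]$. Some learned index has space overhead $O(\frac{\rho_2}{\rho_1}n\log n)$ and answers every query in expected time $O(\log\log n)$.*

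This is the headline result. We prove it with expected time $O(1)$ and overhead $O(\rho_2n\log n)$, using the same index as for Theorem 3.1.

### 3.4. Other Domains

Our proof of Theorem 3.2 works on any domain. The other two theorems extend to a bounded interval by rescaling, which multiplies $\rho$ by the length of the interval and preserves $\rho_2/\rho_1$. Zeighami and Shahabi also extend these two theorems to sub-exponential tails by truncation, at the cost of a factor $\log n$ in space. Their truncation applies directly to our index.

**Lemma 3.4.** *Let $f\le\rho$ on $\mathbb R$, and suppose that for some $c>0$ we have $\mathbb P(|X_1|\ge x)\le2e^{-cx}$ for all $x\ge0$. Some learned index has space overhead $O(\frac\rho c\,n\log^2n)$ and answers every query in expected time $O(1)$.*

## 4. Proofs

The Bucket Index (Sec. 4.1) proves Theorems 3.1 and 3.3. Fixed-Slope Search (Sec. 4.2) proves Theorem 3.2. The two sections are independent. Lemma 3.4 is proved in Appendix A.

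### 4.1. Proof of Theorems 3.1 and 3.3: Bucket Index

#### 4.1.1. Index Construction and Querying

Choose an integer $k\ge1$ and store
$$P[b]=|\{i:a_i<b/k\}|,\qquad b=0,\dots,k.$$
This takes $O(k\log n)$ bits.

A query $q<0$ has rank $0$, and a query $q\ge1$ has rank $n$. Otherwise let $b=\lfloor kq\rfloor$. The keys in the bucket $I=[\frac bk,\frac{b+1}k)$ form the possibly empty subarray $A[P[b]+1:P[b+1]]$. Earlier keys are smaller than $q$ and later keys are larger, so binary search in this subarray finds $r(q)$.

#### 4.1.2. Complexity Analysis

The query takes $O(\log(2+N))$ operations, where $N$ is the number of keys in $I$. Since $I$ does not depend on the data, $f\le\rho$ gives
$$\mathbb E N=n\int_I f\le\frac{\rho n}{k}.$$
By concavity of the logarithm, the expected query time is $O(\log(2+\rho n/k))$.

It remains to choose $k$. Note that $\rho\ge1$ and $\rho_1\le1\le\rho_2$, because $f$ integrates to $1$ over $[0,1]$.

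For Theorem 3.3, take $\rho=\rho_2$ and $k=\lceil\rho_2n\rceil$. The expected time is $O(1)$. The space is $O(\rho_2n\log n)$, which is $O(\frac{\rho_2}{\rho_1}n\log n)$.

For Theorem 3.1, take $k=\lceil\epsilon\rho n\rceil$. The expected time is $O(\log(2+\frac1\epsilon))$. The space is $O((\epsilon\rho n+1)\log n)$, which is $O(\rho n^{1+\epsilon})$ because $\epsilon\ln n\le n^\epsilon$. ∎

### 4.2. Proof of Theorem 3.2: Fixed-Slope Search

#### 4.2.1. Approximating the Distance to the Query

Fix $q$ and write $r=r(q)$. Define the *distance* of an integer $i$ by
$$d(i)=\begin{cases}i-r,& i>r,\\ r+1-i,& i\le r.\end{cases}$$
Thus the $m$-th key on either side of $q$ has distance $m$. For a position $i\in\{1,\dots,n\}$, the *predicted distance* is $\hat d(i)=n|F(q)-F(a_i)|$. Call the position *good* if
$$|\hat d(i)-d(i)|<d(i)^{3/4}-1,$$
and *bad* otherwise. Let $B$ be the number of bad positions in the whole array.

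**Lemma 4.1.** *$\mathbb EB$ is at most an absolute constant.*

*Proof.* Since $F$ is continuous, the points $Y_j=n(F(X_j)-F(q))$ are independent and uniform on a fixed interval $J$ of length $n$ containing $0$. Almost surely they are distinct and nonzero. The number $N_y$ of them in $(0,y]$ is binomial, with mean $\mu_y=|(0,y]\cap J|\le y$.

Fix an integer $m\ge1$ and put $t=m^{3/4}-1\in[0,m)$. If position $r+m$ exists, then $\hat d(r+m)$ is the $m$-th smallest positive $Y_j$. If this position is bad, one of the following holds.

- $\hat d(r+m)\le m-t$. Then $N_{m-t}\ge m\ge\mu_{m-t}+t$.
- $\hat d(r+m)\ge m+t$. Then $(0,m+t]\subseteq J$, and $N_{m+t}\le m=\mu_{m+t}-t$.

In each case, a fixed binomial variable $N$ with mean $\mu\le2m$ deviates from its mean by at least $t$ in a specified direction. We use the standard Chernoff calculation. For $\lambda=\pm m^{-1/2}$ we have $|\lambda|\le1$, so
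$$\mathbb E\,e^{\lambda(N-\mu)}=e^{-\lambda\mu}\Bigl(1+\frac\mu n(e^\lambda-1)\Bigr)^n\le e^{\mu(e^\lambda-1-\lambda)}\le e^{\mu\lambda^2}\le e^2 .$$
By Markov's inequality, each case has probability at most $e^{2-t/\sqrt m}\le e^{3-m^{1/4}}$.

Replacing $Y_j$ by $-Y_j$ gives the same bounds for position $r+1-m$. Therefore
$$\mathbb EB\le4\sum_{m\ge1}e^{3-m^{1/4}}<\infty.\qquad∎$$

#### 4.2.2. Querying

Algorithm 1 is binary search with the midpoint rule replaced by a step of the predicted length.

**Algorithm 1: Fixed-Slope Search**

```
Input: sorted array A, query q        Output: r(q)
1  l ← 1;  u ← n;  i ← 1
2  while l ≤ u do
3      i ← min(max(i, l), u)
4      s ← ⌊ n · |F(q) − F(a_i)| ⌋
5      if a_i ≤ q then  l ← i + 1;  i ← i + s
6      else             u ← i − 1;  i ← i − s
7  return u
```

The loop maintains $l-1\le r\le u$, so the output is $r$. Each iteration probes one position of $[l,u]$ and removes it from that range. Hence the algorithm terminates, and no position is probed twice.

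#### 4.2.3. Complexity Analysis

**Lemma 4.2.** *On every array, Algorithm 1 makes at most $(B+1)(2+\log_{4/3}\log n)$ probes.*

*Proof.* Suppose a good position $i$ of distance $m$ is probed. Lines 5–6 move to an integer of distance $m-s$ if $s<m$, and of distance $s-m+1$ otherwise. As $s=\lfloor\hat d(i)\rfloor$, the new distance is in both cases at most
$$|\hat d(i)-m|+1<m^{3/4}.$$
Line 3 cannot increase the distance, because it only moves up to $l\le r+1$ or down to $u\ge r$. So the next probe, if there is one, has distance below $m^{3/4}$.

Every position has distance at most $n$, and every good position has distance at least $2$. A run of $j$ consecutive good probes therefore satisfies $2\le n^{(3/4)^{j-1}}$, that is, $j\le1+\log_{4/3}\log n$. There are at most $B$ bad probes, and they separate the good probes into at most $B+1$ runs. ∎

Each iteration takes $O(1)$ operations, and the index stores only the description of $F$. Taking expectations in Lemma 4.2 and applying Lemma 4.1 proves Theorem 3.2. ∎

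Algorithm 1 may make $n$ probes in the worst case. If an $O(\log n)$ worst-case bound is also wanted, alternate its steps with those of a separate binary search and stop when either finishes. This at most doubles the number of probes.

## 5. Conclusion

We proved the three theorems of Zeighami and Shahabi by bounding two expected counts: the keys in the query's bucket, and the positions at which the c.d.f. predicts poorly. Both counts are determined by the array and the query alone, so the only random variables we had to estimate were numbers of keys in fixed intervals. We did not optimize the constant in Theorem 3.2, and it is much larger than those in the classical analyses of interpolation search. A natural next step is to see whether counting bad positions also gives short proofs when the c.d.f. is known only approximately.

## A. Proof for Unbounded Domains

*Proof of Lemma 3.4.* Put $L=\frac1c\ln(2n)$, so that $\mathbb P(|X_1|\ge L)\le\frac1n$. Divide $[-L,L)$ into $k=\lceil2L\rho n\rceil$ equal buckets, and add the two buckets $(-\infty,-L)$ and $[L,\infty)$. Store the number of keys below each bucket boundary, and answer a query by binary search in its bucket, as in Sec. 4.1.

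Every bucket has probability at most $\frac1n$, so it holds at most one key in expectation. The expected query time is therefore $O(1)$. Since $2L\rho\ge\mathbb P(|X_1|<L)\ge\frac12$, we have $k=O(L\rho n)$. The space is $O(k\log n)=O(\frac\rho c\,n\log^2n)$. ∎
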